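# POLYNOMIAL MIXING OF THE GIBBS SAMPLER FOR WELL-SPECIFIED DIRICHLET MIXTURES OF NORMALS WITH MEANS IN A BOUNDED INTERVAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $q_x(t)$, $0\le t\le1$, be a family of densities in $x$. Suppose that $X_i$ has density $q_x(t_i)$, $i=1,\dots,n$, where the unobserved $t_i$ are a sample from a mixing distribution $G$. Give $G$ a Dirichlet process prior $\Pi$ [4] whose parameter $\alpha$ has a density between $1/\kappa$ and $\kappa$. Write $c=\alpha([0,1])$ and $q_i=q_{X_i}$. The ties among the $t_i$ form a partition $z$ of $\{1,\dots,n\}$, with posterior distribution

$$\pi(z)\propto\prod_{I\in z}(|I|-1)!\int\prod_{i\in I}q_i\,d\alpha. \tag{1}$$

Bayes estimates of $G$ are averages with respect to $\pi$ [8]. They are usually computed by the Gibbs sampler [3], [10], [13]. We take its random scan form: choose $i$ uniformly, delete it from $z$, and put it back according to its conditional distribution given the rest.

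We prove that this sampler mixes in polynomial time in the normal means problem. Let $q_x(t)$ be the $N(Rt,1)$ density, with $R$ fixed. Let the data in fact be independent $N(Rt_i,1)$ variables, for arbitrary $t_i\in[0,1]$. *Then for large $n$, with probability at least $1-n^{-2}$, the sampler is within $\epsilon$ of $\pi$ in total variation after $n^C\log(2/\epsilon)$ steps, from every initial partition.* The constant $C$ depends only on $R$ and $\kappa$. Nothing is assumed about the number or separation of the components, and the true mixing distribution may be continuous.

Petrone, Roberts and Rosenthal [14] proved uniform ergodicity of Gibbs samplers for Dirichlet mixtures, without a bound polynomial in $n$. Concern that these samplers are trapped in local modes led to split-merge methods [6], and there are examples of slow mixing when the number of components is fixed [17]. A polynomial bound is known for a specially designed chain on a tempered posterior with two symmetric components [11]. I know of no earlier polynomial bound, for any algorithm, for sampling (1) with a normal kernel and an arbitrary true mixing distribution.

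The proof passes through the prior of Rolph [15], under which each moment of $G$ is uniform on the range left by the earlier ones. Rolph sought Bayes estimates that could be calculated, and he converted moments into distributions by means of boundary representations. We show that a Dirichlet distributed $G$ can be moved to such a representation, with its moments held fixed, at a polynomial cost in probability. The moments then have Rolph's distribution up to polynomial factors. Under his prior the posterior is locally close to a log-concave measure, and so it has no bottleneck.

Section 2 collects the facts on moment space. Section 3 compares the sampler with the posterior under Rolph's prior, and Section 4 proves the main result, Theorem 2. Section 5 drops the assumption that the model is correct. It gives a quasi-polynomial bound for suitably bounded normal and Poisson data, and a polynomial bound for binomial data with boundedly many trials. Section 6 describes what remains open.

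**2. Moment space.** Write $\xi(f)=\int f\,d\xi$ and $\|f\|=\max_{[0,1]}|f|$. Fix a constant $A\ge1$ and put

$$L=\log n,\qquad N=\lceil AL/\log L\rceil,\qquad k=2N-1.$$

Throughout, $n$ is large, and constants depend only on $A$, $\kappa$ and, in Section 4, $R$. The notation $a\lesssim b$ means $a\le n^{O(1)}b$. We use repeatedly that $C^k=n^{o(1)}$ for every constant $C$, and that $n\le L^N\lesssim1$.

Let $D$ be the set of moment vectors $m=(m_1,\dots,m_k)$ of distributions on $[0,1]$. For a polynomial $f$ of degree at most $k$, $m(f)$ denotes its integral. The following facts are in [2] and [7].

Given $m_1,\dots,m_{j-1}$, the $j$th moment ranges over an interval $[\underline m_j,\bar m_j]$. Its length $d_j$ is a continuous concave function of the earlier moments. The canonical moments $p_j=(m_j-\underline m_j)/d_j$ map the interior of $D$ diffeomorphically onto $(0,1)^k$, and

$$d_j=\prod_{i<j}p_i(1-p_i). \tag{2}$$

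We write $d=d_{k+1}$. Rolph's prior $\nu$ makes $p$ uniform on the cube. Its density on $D$ is $(d_1\cdots d_k)^{-1}$.

The endpoints $\underline m_j$ and $\bar m_j$ are attained by unique distributions $\underline G_j$ and $\bar G_j$. If $G$ has moments $m_1,m_2,\dots$, then

$$m_j-\underline m_j=\min_U G(U),\qquad \bar m_j-m_j=\min_V G(V). \tag{3}$$

Here $U$ and $V$ range over the polynomials of degree $j$ which are nonnegative on $[0,1]$ and have all their roots there, with leading coefficients $1$ and $-1$ respectively. The minimizers vanish on the supports of $\underline G_j$ and $\bar G_j$. The coefficient of $t^{j-i}$ in $U$ or $V$ is at most $\binom ji$ in absolute value.

Put $\zeta_1=p_1$ and $\zeta_j=(1-p_{j-1})p_j$. Then $m_j$ is a sum of at most $4^j$ monomials of degree $j$ in the $\zeta$'s. This and (3) give

$$|\partial m_j/\partial p_i|\le C^k,\qquad|\partial p_j/\partial m_i|\le C^k/d_j. \tag{4}$$

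Let $\xi$ be a finite measure whose normalized moment vector is interior to $D$. There is a unique measure $Q(\xi)=\sum_{a=1}^Nw_a\delta_{s_a}$, with $0<s_1<\dots<s_N<1$ and $w_a>0$, having the same moments $m_0,\dots,m_k$. It is the lower boundary representation, or Gauss quadrature, and we also write it as $Q(m)$. The map from $(w,s)$ to $(m_0,\dots,m_k)$ is a diffeomorphism with Jacobian $\prod w_a\prod_{a<b}(s_b-s_a)^4$. The Hankel determinant $H=\det(m_{i+j})_{0\le i,j<N}$ equals $\prod w_a\prod_{a<b}(s_b-s_a)^2$. Hence

$$\lambda:=\prod_{a=1}^N\frac{dw_a\,ds_a}{w_a}=\frac{dm_0\cdots dm_k}{H^2}=\frac{dT}{T}\,\frac{dm}{H(m)^2}. \tag{5}$$

In the last expression $T$ is the total mass and $m\in D$ is the normalized moment vector. On $D$ we have $H=\prod_{i=1}^{N-1}(\zeta_{2i-1}\zeta_{2i})^{N-i}$. Comparing exponents with (2) gives

$$\frac{dm}{H(m)^2}=\prod_{i=1}^{N-1}\frac{1-p_{2i}}{p_{2i}}\ \nu(dm), \tag{6}$$

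and the product in (6) lies between $d$ and $1/d$.

LEMMA 1. (a) *If $G(f)\ge\rho\|f\|$ for all nonnegative polynomials of degree at most $k$, then $d\ge4^{-k}\rho$.*

(b) *If $m\in D$ and $\deg f<N$, then $m(f^2)\ge d(m)\|f\|^2/N$.*

(c) *Suppose that $Q(\xi)$ is defined, $\xi(1)\le1$, and $\xi(f^2)\ge\rho\|f\|^2$ whenever $\deg f<N$. Then every $w_a\ge\rho$, and the derivatives of $w_a$ and $s_a$ with respect to the moments are at most $C^k\rho^{-2}$ in absolute value.*

PROOF. (a) A monic polynomial of degree $k$ has norm at least $2\cdot4^{-k}$. By (3), both $p_kd_k$ and $(1-p_k)d_k$ are at least $2\cdot4^{-k}\rho$. Now use (2).

(b) We may assume $d>0$. The monic orthogonal polynomial of degree $j<N$ has its roots in $[0,1]$, so it is bounded by one. By (3) its square has integral at least $d$. Expand $f$ in these polynomials and apply Schwarz's inequality.

(c) Let $l_a$ be the Lagrange polynomials of the nodes. Then $\rho\le\rho\|l_a\|^2\le\xi(l_a^2)=w_a\le1$. Differentiating the quadrature formula gives

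$$w_a\dot s_a=\dot m\big((t-s_a)l_a^2\big),\qquad\dot w_a+2l_a'(s_a)w_a\dot s_a=\dot m(l_a^2).$$

The coefficients and the derivative of a polynomial of degree at most $k$ are bounded by $C^k$ times its norm. The claim follows. Q.E.D.

Matching moments by finitely supported distributions is a familiar device for normal mixtures [5], [19]. Also, certain laws with independent beta canonical moments are exactly Dirichlet processes, with special base measures [12]. We need an approximate relation which holds for general $\alpha$ and can be realized by small moves.

**3. The sampler and the posterior on moment space.** Multiplying $q_i$ by a constant does not change (1). In this section the data are fixed, and we assume that after such a multiplication

$$n^{-1/4}\le q_i\le n^{1/4},\qquad\|q_i'\|\le n^{1/4},\qquad\|q_i-\tilde q_i\|\le n^{-3}, \tag{7}$$

where the $\tilde q_i$ are polynomials of degree at most $k$. The function

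$$\ell(m)=\sum_i\log m(\tilde q_i)$$

is concave on $D$, and $\ell(m(G))$ is within one of the log likelihood of $G$. Let $\Pi_n$ be the posterior distribution of $G$, and put

$$\mu(dm)=e^{\ell(m)}\nu(dm)\Big/\int\prod_iG(q_i)\,\Pi(dG).$$

Up to normalization, $\mu$ is the posterior under Rolph's prior for the kernel $\tilde q$. Define the convex sets

$$D'=\{d\ge n^{-3}\},\qquad D''=\{d\ge n^{-4}\}.$$

For a function $f$ on $D''$, let

$$E=D'\cap\{f>\tfrac23\},\qquad E'=D'\cap\{f<\tfrac13\},\qquad Z=D''\cap\{\tfrac13\le f\le\tfrac23\}.$$

DEFINITION. A number $M\ge1$ is an *isoperimetric bound* for $\mu$ if

$$\min\{\mu(E),\mu(E')\}\le M\Lambda\,\mu(Z) \tag{8}$$

for every $\Lambda\ge1$ and every $f$ with Euclidean Lipschitz constant at most $\Lambda$.

THEOREM 1. *Assume (7), and let $M$ be an isoperimetric bound for $\mu$. Then the Gibbs sampler has spectral gap at least $n^{-C}M^{-2}$, where $C$ depends only on $A$ and $\kappa$.*

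PROOF. Regard $G$ as a list of atoms $(w_a,s_a)$. Given $G$ and the data, the observations choose their atoms independently, the $i$th with probabilities proportional to $w_aq_i(s_a)$. This produces $z$. Fix a set $\mathcal A$ of partitions and put

$$g(G)=\Pr(z\in\mathcal A\mid G,X),\qquad\Phi=\int g(1-g)\,d\Pi_n.$$

Our aim is to show that

$$\min\{\pi(\mathcal A),\pi(\mathcal A^c)\}\lesssim M\Phi. \tag{9}$$

Coupling the choices of atoms and using (7) gives, for two lists with the same index set,

$$|g(G)-g(G')|\le n^2\sum_a\big(|w_a-w_a'|+|s_a-s_a'|\big). \tag{10}$$

We use the following *crossing bound* several times. Suppose that mass is moved along paths, possibly random, for a time of at most one. Suppose that a function $f$ has Lipschitz constant $\Lambda\ge1$ along each path, and that at each time the distribution of the mass is at most $M_1$ times a measure $\mu_1$. Then the mass which starts in $\{f>b\}$ and ends outside this set is at most

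$$13\Lambda M_1\,\mu_1\{b-\tfrac1{12}\le f\le b\}.$$

To see this, inspect the paths at $\lceil12\Lambda\rceil$ equally spaced times and take the first at which $f\le b$.

Changes of variables are easiest for the gamma process $\Gamma$. Its atoms form a Poisson process of intensity $w^{-1}e^{-w}dw\,\alpha(ds)$. Its total mass $T$ has the gamma distribution of shape $c$ and is independent of $\Gamma/T$, which has law $\Pi$. Following [18], let $\mathcal L$ be the law of $\Gamma$ multiplied by $e^T$. Then

$$\int F(u\Gamma)\,d\mathcal L=u^{-c}\int F\,d\mathcal L,\qquad\mathcal L(T\le u)=\text{const}\cdot u^c. \tag{11}$$

Mecke's formula for Poisson processes gives

$$\int\sum_{\gamma}F(\gamma,\Gamma-\gamma)\,\mathcal L(d\Gamma)=\iint F(\gamma,\xi)\prod_{a=1}^j\frac{dw_a\,\alpha(ds_a)}{w_a}\,\mathcal L(d\xi). \tag{12}$$

The sum is over the sets $\gamma$ of $j$ atoms of $\Gamma$, and the locations on the right are in increasing order. Up to a constant, a $\Pi$-integral is the $\mathcal L$-integral over $\{T\le1\}$ of the same function of $\Gamma/T$. We extend all operations on $G$ to $\Gamma$ by homogeneity. The paths below preserve $T$.

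Put $\eta=n^{-4}$. Call an atom of $G$ *heavy* if its weight exceeds $\eta$. Let $G^h$ be the heavy part of $G$, and $K$ its number of atoms. Call $G$ *regular* if

(i) at most $L^2$ of its weights lie in $[\eta^2,\eta]$;

(ii) $G-G^h$ has mass at most $n^{-2}$;

(iii) $G^h(f)\ge n^{-2}\|f\|$ for all nonnegative polynomials of degree at most $k$.

LEMMA 2. *There is $\beta\ge n^{-O(1)}$ such that $\Pr(G\text{ is regular}\mid z,X)\ge\beta$ for every $z$.*

PROOF. Given $z$ and the locations $s_I$ of its blocks, $G$ is the normalization of $\sum_{I\in z}W_I\delta_{s_I}+\Gamma$. Here $W_I$ is gamma of shape $|I|$, and all terms are independent.

Consider the event that $\Gamma$ has exactly one atom with weight in $[1,2]$ in each of the intervals $[2j/(2k+1),(2j+1)/(2k+1)]$, $0\le j\le k$. Its probability is at least $(Ck)^{-k-1}\ge n^{-O(1)}$. Condition on it. Then, with probability $1-o(1)$ uniformly in $z$, the following all hold:

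- the total mass lies in $[n/2,2n]$;
- every $W_I$ exceeds $2n\eta$;
- the atoms of $\Gamma$ with weight at most $2n\eta$ have total mass at most $n^{-2}$;
- at most $L^2$ of these atoms have weight at least $n\eta^2/2$.

The last two follow from Markov's inequality, since the means are $O(n^{-3})$ and $O(L)$. This gives (i) and (ii).

The $i$th and $j$th of the prescribed atoms are at least $|i-j|/(2k+1)$ apart. Their Lagrange polynomials are therefore bounded by $2^k(2k+1)^k/k!\le C^k$. So $G^h(f)\ge C^{-k}\|f\|/(2n)$, which gives (iii). Q.E.D.

For a constant $\theta\ge4$, let $\mathcal R_0$ and $\mathcal R_1$ be the sets of regular $G$ with $K\le L^\theta$ and $K>L^\theta$ respectively. The next lemma disposes of distributions with many atoms.

LEMMA 3. *If $\theta$ is a sufficiently large constant, then*

$$\pi(\mathcal A)\lesssim\Pi_n(\mathcal R_0\cap\{g>\tfrac34\})+\Phi.$$

PROOF. Let $G\in\mathcal R_1$ and $j=k+1$. Choose $2j$ heavy atoms uniformly at random. Among the nonnegative weights $v_a$ at these locations which have the same moments of orders $0,\dots,k$ as the $w_a$, minimize $\sum v_a/w_a$. The minimum is at most $2j$. It is attained at a vertex, which is supported in a set $S$ of $j$ atoms. Break ties by a fixed rule, and let $S'$ be the other $j$ chosen atoms. Obtain $G_u$ by replacing $w_a$ with

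$$w_a(u)=uw_a+(1-u)v_a,$$

and let $u$ decrease from $1$ to $\eta$. The first $k$ moments do not change, and $g(G_u)$ has Lipschitz constant at most $2n^2$.

Fix the locations, $S$ and $u$. The Vandermonde matrix of $S$ is invertible, so $v_S-w_S$ is a linear function of $w_{S'}$. Thus $w\mapsto w(u)$ translates $w_S$ and multiplies $w_{S'}$ by $u$. It is one to one. The image of $\prod dw_a/w_a$ has density $\prod_{a\in S}w_a(u)/w_a$ with respect to that same measure. This density is at most $2^j$, because its $j$ factors have sum at most $2j$.

Apply (12), make this change of variables, and apply (12) in reverse. The image of $\Pi$ restricted to $\mathcal R_1$ has, at $G'$, density at most

$$2^j\sum_{S,S'}\binom K{2j}^{-1} \tag{13}$$

with respect to $\Pi$. The sum is over the pairs $S,S'$ through which $G'$ can arise, and $K$ refers to the corresponding starting point.

Let $K'$ be the number of weights of $G'$ which are at least $\eta^2$. This number is unchanged along the path, so $K\le K'\le2K$ by (i). There are at most $K'^{2j}/j!^2$ pairs, and $\binom K{2j}\ge(K'/4)^{2j}/(2j)!$. So (13) is at most $128^j$.

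At $u=\eta$ the atoms of $S'$ have weights in $[\eta^2,\eta]$, and $G'$ has at most $2L^2$ such atoms. The bound then improves to $(256L^{2-\theta})^j$. For $\Pi_n$ in place of $\Pi$, both bounds are multiplied by at most $e^2$. Since $L^j\ge n^2$, we can fix $\theta$ so that $e^2(256L^{2-\theta})^j\le\beta/2$. The crossing bound yields

$$\Pi_n(\mathcal R_1\cap\{g>\tfrac34\})\le\tfrac\beta2\Pi_n\{g>\tfrac34\}+n^{O(1)}\Phi\le\tfrac{2\beta}3\pi(\mathcal A)+n^{O(1)}\Phi.$$

On the other hand, Lemma 2 gives

$$\beta\pi(\mathcal A)\le\int_{\mathcal R_0\cup\mathcal R_1}g\,d\Pi_n\le\Pi_n\big((\mathcal R_0\cup\mathcal R_1)\cap\{g>\tfrac34\}\big)+4\Phi.$$

These two inequalities prove the lemma. Q.E.D.

Now put $f(m)=g(Q(m))$. By Lemma 1(b), (c) and (10), $f$ has Lipschitz constant $\Lambda\lesssim1$ on $D''$. Let $E,E',Z$ be the sets defined by this $f$.

LEMMA 4. $\ \Pi_n(\mathcal R_0\cap\{g>\frac34\})\lesssim\mu(E)+\Phi$.

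PROOF. Let $G\in\mathcal R_0$. By (iii) and Lemma 1(a), $m(G)\in D'$. Among the sets of $N$ heavy atoms, choose $\gamma$ to maximize $H(\gamma)$, and put $\xi=G-\gamma$.

Let $l_a$ be the Lagrange polynomials of the locations in $\gamma$. Exchanging atom $a$ of $\gamma$ for a heavy atom $b$ multiplies $H$ by $w_bl_a(s_b)^2/w_a$. This ratio is therefore at most one. For a polynomial $\psi$ of degree less than $N$, interpolation and Schwarz's inequality give $w_b\psi(s_b)^2\le N\gamma(\psi^2)$. With (ii) and (iii), it follows that

$$G(\psi^2)\le2G^h(\psi^2)\le2KN\gamma(\psi^2).$$

Consequently

$$\gamma(\psi^2)\ge n^{-3}\|\psi\|^2,\qquad H(G)\le(2KN)^NH(\gamma)\lesssim H(\gamma). \tag{14}$$

Consider the path

$$G_u=Q(\gamma+(1-u)\xi)+u\xi,$$

which runs from $G_1=G$ to $G_0=Q(m(G))$. The first $k$ moments are constant along it. By (14), Lemma 1(c) and (10), $g(G_u)$ has Lipschitz constant $\Lambda_1\lesssim1$. The $N$ quadrature atoms are heavy, and $G_u$ has at most $L^\theta+N$ heavy atoms.

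For fixed $\xi$, the map $\gamma\mapsto\gamma'=Q(\gamma+(1-u)\xi)$ is a translation of the moments. By (5), the image of $\lambda$ has density $H(\gamma')^2/H(\gamma)^2$ with respect to $\lambda$. On the pairs which occur here this density is $\lesssim1$, by (14) and $H(\gamma')\le H(G)$.

Let $F\ge0$ be a function of distributions. Define $F^*(\gamma',\xi')$ as $F$ of the normalization of $\gamma'+\xi'$ when this sum has mass at most one, has at most $L^\theta+N$ heavy atoms, and has all the atoms of $\gamma'$ among them. Otherwise put $F^*=0$. Then

$$\int_{\mathcal R_0}F(G_u)\,d\Pi\lesssim\iint F^*(\gamma',u\xi)\,\lambda(d\gamma')\mathcal L(d\xi)\lesssim u^{-c}(L^\theta+N)^N\int F\,d\Pi\lesssim u^{-c}\int F\,d\Pi. \tag{15}$$

The first step uses (12) and the change of variables. The second uses (11) and then (12) in reverse. Each exchange of $\alpha$ and Lebesgue measure costs a factor $\kappa^N$.

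At $u=0$, make the same change of variables and retain only the constraint $\xi(1)\le\gamma'(1)\le1$. By (11), (5) and (6), for $F\ge0$ on $D$,

$$\int_{\mathcal R_0}F(m(G))\,d\Pi\lesssim\int_0^1T^{c-1}dT\int_{D'}F\,\frac{dm}{H^2}\lesssim\int_{D'}F\,d\nu. \tag{16}$$

Since the moments are preserved, (15) also holds for $\Pi_n$, and (16) holds with $\Pi_n$ and $\mu$ in place of $\Pi$ and $\nu$.

Stop the path at $u_0=1/(12\Lambda_1)$, where we may assume $\Lambda_1\ge1$. By (15) and the crossing bound, the mass with $g(G)>\frac34\ge g(G_{u_0})$ is $\lesssim\Phi$. The remaining mass has $g(G_0)>\frac23$, so that $m(G)\in E$. By (16) it is $\lesssim\mu(E)$. Q.E.D.

LEMMA 5. $\ \mu(Z)\lesssim\Phi$.

PROOF. Consider $\Gamma=TQ(m)+\xi$, where $m\in Z$, $\frac14\le T\le\frac12$ and $\xi(1)\le n^{-6}$. By (10) its normalization satisfies $\frac14\le g\le\frac34$, and by (7) its log likelihood is $\ell(m)+O(1)$. Lemma 1 shows that $TQ(m)$ consists of the $N$ largest atoms of $\Gamma$. So each $\Gamma$ is counted at most once in (12). Formulas (11), (5) and (6) now give $\mu(Z)\lesssim\Pi_n\{\frac14\le g\le\frac34\}\le\frac{16}3\Phi$. Q.E.D.

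Lemmas 3 and 4 give $\pi(\mathcal A)\lesssim\mu(E)+\Phi$. Applied to the complement, they give $\pi(\mathcal A^c)\lesssim\mu(E')+\Phi$. Together with (8) and Lemma 5, this proves (9).

Finally, under the posterior the $t_i$ are independent given $G$. Let the subscript $-i$ denote deletion of the $i$th observation. By the Efron–Stein inequality, and because $z_{-i}$ is a function of $t_{-i}$,

$$\Phi=\mathbb E\operatorname{Var}(1_{\mathcal A}\mid G)\le\sum_i\mathbb E\operatorname{Var}(1_{\mathcal A}\mid G,t_{-i})\le\sum_i\mathbb E\operatorname{Var}(1_{\mathcal A}\mid z_{-i}).$$

(A related comparison for finite mixtures is in [1].) The last sum is $n$ times the stationary probability of a step from $\mathcal A$ to $\mathcal A^c$. Thus the conductance of the sampler is at least $n^{-O(1)}/M$. The spectral gap is at least half the square of the conductance [16]. This proves Theorem 1. Q.E.D.

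**4. Rapid mixing.** We now find a polynomial isoperimetric bound for the normal kernel.

THEOREM 2. *Let $R>0$, let $q_x(t)$ be the $N(Rt,1)$ density, and let $\alpha$ have a density between $1/\kappa$ and $\kappa$ on $[0,1]$. There are constants $C$ and $n_0$, depending only on $R$ and $\kappa$, with the following property. Let $n\ge n_0$, let $t_1,\dots,t_n\in[0,1]$, and let the $X_i$ be independent $N(Rt_i,1)$ variables. Then, with probability at least $1-n^{-2}$:*

(a) *the Gibbs sampler has spectral gap at least $n^{-C}$;*

(b) *for every initial partition and every $\epsilon\in(0,1)$, its distribution after $n^C\log(2/\epsilon)$ or more steps is within $\epsilon$ of $\pi$ in total variation.*

By conditioning on the $t_i$, the theorem applies to a sample from any mixing distribution on $[0,1]$.

PROOF. Divide the kernel by the standard normal density $\phi$. It becomes

$$q_x(t)=\exp(Rxt-R^2t^2/2)=\sum_{j\ge0}\frac{R^j}{\sqrt{j!}}\,\psi_j(x)\,t^j,$$

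where the $\psi_j$ are the Hermite polynomials, orthonormal for $\phi$. Take $A=4+4R+R^2/2$, and let $\tilde q_x$ be the sum of the terms with $j\le k$.

Suppose $|x|\le4\sqrt L$. On the circle $|t|=\sqrt L$ we have $|q_x(t)|\le n^{A-4}$. Cauchy's estimate gives $\|q_x-\tilde q_x\|\le2n^{A-4}L^{-N}\le2n^{-4}$. On $[0,1]$, both $q_x$ and $\tilde q_x$ lie between $1/b$ and $b$, where $b=\exp((4R+1)\sqrt L)$. Hence (7) holds when all $|X_i|\le4\sqrt L$.

Put

$$B=b^4,\qquad\sigma_j=\sqrt n\,R^j/\sqrt{j!},\qquad|m-m'|^2=\sum_{j=1}^k\sigma_j^2(m_j-m_j')^2.$$

Gradients and Hessians of $\ell$ are taken in the coordinates $\sigma_jm_j$. Write $\mathcal B(m,r)$ for the intersection of $D$ with the closed ball in this norm. The diameter of $D$ is $O(\sqrt n)$, and Stirling's formula gives $\sigma_{k+1}\le n^{-3}$. Let $m^0$ be the moment vector of the empirical distribution of the true $t_i$.

LEMMA 6. *With probability at least $1-n^{-2}$, all $|X_i|\le4\sqrt L$, and*

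$$|\nabla\ell(m^0)|\le B,\qquad(2/B)I\preceq-\nabla^2\ell\preceq BI\quad\text{on }D. \tag{17}$$

PROOF. Let $\chi$ be the indicator of $|x|\le4\sqrt L$. The probability that some $\chi(X_i)=0$ is at most $n^{-6}$. Put $\Psi=(\psi_1,\dots,\psi_k)$ and $F_m(x)=m(\tilde q_x)$. Then

$$\nabla\ell=n^{-1/2}\sum_i\frac{\Psi(X_i)}{F_m(X_i)},\qquad-\nabla^2\ell=n^{-1}\sum_i\frac{\Psi(X_i)\Psi(X_i)^{\mathsf T}}{F_m(X_i)^2}.$$

The formula $\sqrt{j!}\,\psi_j(x)=\int(x+iy)^j\phi(y)\,dy$ gives $|\psi_j(x)|\le(|x|+\sqrt k)^j/\sqrt{j!}$ for $j\le k$. Therefore

$$\sum_{j\le k}\psi_j(x)^2\le\big(e(|x|+\sqrt k)^2/k\big)^k.$$

This is $n^{o(1)}$ where $\chi=1$, and uniformly $e^{o(x^2)}$ where $\chi=0$. It follows that $\int\chi\Psi\phi=O(n^{-7})$ and $\int\chi\Psi\Psi^{\mathsf T}\phi=I+O(n^{-7})$.

The average density of the $X_i$ is $F_0\phi$, where $F_0(x)=n^{-1}\sum_iq_x(t_i)$. Where $\chi=1$, we have $1/b\le F_0\le b$ and $|F_0-F_{m^0}|\le2n^{-4}$. So the mean of $n^{-1}\sum_i(\chi\Psi\Psi^{\mathsf T})(X_i)$ lies between $I/(2b)$ and $bI$. By Hoeffding's inequality, all entries are within $n^{-1/3}$ of their means, except with probability $o(n^{-2})$. Since $1/b\le F_m\le b$, the Hessian bounds follow.

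Each coordinate of $n^{-1/2}\sum_i(\chi\Psi/F_{m^0})(X_i)$ has mean $o(1)$ and variance at most $b^3$. Its summands are bounded by $n^{-1/2+o(1)}$. By Bernstein's inequality, all coordinates are at most $Lb^{3/2}$ in absolute value, except with probability $o(n^{-2})$. Q.E.D.

From now on we assume the conclusions of Lemma 6. Put $\tau_j=\sigma_jd_j$. This is the range of the $j$th moment, measured in units of its sampling error. By (2),

$$\tau_{j+1}=\tau_j\,\frac{Rp_j(1-p_j)}{\sqrt{j+1}},\qquad\tau_{j+i}\le\tau_j\,\frac{R^i}{\sqrt{i!}}. \tag{18}$$

LEMMA 7. (a) *For $j\le k+1$, $\ |\tau_j(m)-\tau_j(m')|\le B|m-m'|$.*

(b) *For $j\le k$ and $m$ interior to $D$,*

$$|m-m(\underline G_j)|\le B\tau_jp_j,\qquad|m-m(\bar G_j)|\le B\tau_j(1-p_j).$$

PROOF. For $l=j+i\le k+1$,

$$\binom lj\frac{\sigma_l}{\sigma_j}=\frac{R^i}{i!}\sqrt{\frac{l!}{j!}}\le\frac{(R\sqrt{k+1})^i}{i!}. \tag{19}$$

The sum of the right side over $i$ is at most $B/2$. By (3), $d_j=\min m(U+V)$. The bound on the coefficients of $U$ and $V$, together with (19), proves (a).

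For (b), let $U$ be the minimizer in (3), and divide $t^l$ by $U$, where $j\le l\le k$. The quotient is the divided difference of $t^l$ at $t$ and the roots of $U$. It lies between $0$ and $\binom lj$. The remainder has the same integral under $m$ and $\underline G_j$. Hence

$$0\le m_l-m_l(\underline G_j)\le\binom ljm(U)=\binom ljp_jd_j.$$

Now sum using (19). The argument for $\bar G_j$ is the same, with $V$ in place of $U$. Q.E.D.

The next lemma is the heart of the proof. On a small ball, the ranges of the low moments are nearly constant, and the high canonical moments hardly affect the likelihood. Only $O(\sqrt L/\log L)$ indices lie between these two groups.

Fix a function $f$ as in the definition of an isoperimetric bound.

LEMMA 8. *Let $m^*\in D$ and $1/n\le r\le B^3$. Suppose that $|\nabla\ell|\le B^8/r$ on $\mathcal B^+=\mathcal B(m^*,3r)$. Then, with $\mathcal B=\mathcal B(m^*,r)$,*

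$$\min\{\mu(E\cap\mathcal B),\mu(E'\cap\mathcal B)\}\lesssim\Lambda\,\mu(Z\cap\mathcal B^+).$$

PROOF. Put $\omega=r/B^{10}$. Let $j_0\le k+1$ be the first index with $\tau_{j_0}(m^*)\le6Br$. Let $h$ be the least positive integer with $R^h/\sqrt{h!}\le B^{-12}$, so that $h=O(\sqrt L/\log L)$. Put $J=\min(k,j_0+h-1)$.

By Lemma 7(a), (18) and $\sigma_{k+1}\le n^{-3}$, the following hold on $\mathcal B^+$:

$$\tfrac12\le\frac{\tau_j}{\tau_j(m^*)}\le\tfrac32\quad(j<j_0),\qquad\tau_j\le B^2r\quad(j_0\le j\le J),\qquad\tau_{J+1}\le\omega. \tag{20}$$

*A convex set.* Use the coordinates $(m_1,\dots,m_J,p_{J+1},\dots,p_k)$. Let $\Omega$ be defined by three conditions:

- $(m_1,\dots,m_J)$ lies in the projection of $\mathcal B(m^*,2r)$;
- $\tau_j\ge\omega L^{-h-1}$ for all $j\le J+1$;
- $\frac14\le p_j\le\frac34$ for all $j>J$.

The $\tau_j$ are concave, so $\Omega$ is convex in these coordinates. On $\Omega$ we have $d\ge\omega L^{-h-1}(3/16)^k/\sigma_{J+1}\ge n^{-2}$.

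By (20) and Lemma 7(b), a point of $\Omega$ is within $2B\omega\le r/B^8$ of every point of $\mathcal B(m^*,2r)$ with the same first $J$ moments. So $\Omega\subset\mathcal B^+$. Also, $\ell$ is within one of the maximum of $\ell$ over those points, and this maximum is a concave function of $(m_1,\dots,m_J)$.

The density of $\nu$ in the present coordinates is $(d_1\cdots d_J)^{-1}$. By (20) it varies on $\Omega$ by a factor of at most

$$3^k(B^{12}L^{h+1})^h=n^{o(1)}.$$

Thus $\mu$ on $\Omega$ is within a factor $n^{o(1)}$ of a log-concave measure.

We use the following inequality [9]. If a convex set of diameter $\Delta$ carries a log-concave measure, and two subsets are at distance at least $s$, then the rest of the set has measure at least $s/\Delta$ times the smaller of their measures. Here the Euclidean diameter is at most $\sqrt k$. By (4), $f$ has Lipschitz constant $\lesssim\Lambda$ in the present coordinates. Therefore

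$$\min\{\mu(E\cap\Omega),\mu(E'\cap\Omega)\}\lesssim\Lambda\,\mu(Z\cap\Omega). \tag{21}$$

*Paths into the convex set.* Let $m\in\mathcal B\cap D'$. We have $\tau_1=R\sqrt n>\omega$. Let $i$ be the first index with $\tau_{i+1}(m)\le\omega$. By (20), $j_0-1\le i\le J$.

Suppose $p_i\le\frac12$. In the other case, reverse the sign of the change in $p_i$ and use $\bar G_i$ below. For $0\le u\le1$, keep $p_1,\dots,p_{i-1}$ fixed and put

$$p_i(u)=p_i+\frac{u\omega}{4\tau_i},\qquad p_j(u)=p_j+\frac u2\Big(\frac12-p_j\Big)\quad(j>i). \tag{22}$$

Then $p_i(u)\le\frac34$, and $d$ stays above a quarter of its initial value. So the path lies in $D''$.

By (18), $\tau_ip_i(u)\le L\omega$. Lemma 7(b) shows that the whole path is within $BL\omega$ of $m(\underline G_i)$, and hence within $r/B^8$ of its starting point. Therefore it stays in $\mathcal B(m^*,2r)$, and $\ell$ changes by at most one. At $u=1$, (18) gives $\tau_j\ge\omega L^{-(j-i)}$ for $j>i$, while $\tau_j>\omega$ for $j\le i$. Hence the path ends in $\Omega$.

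For each of the $2k$ choices of index and sign, the map (22) is one to one and triangular, with Jacobian at least $2^{-k}$. Since $\nu$ is uniform in $p$, the image of $\mu$ restricted to $\mathcal B\cap D'$ is at most $2ek2^k\mu$ at every time. By (4), $f$ has Lipschitz constant $\lesssim\Lambda$ along the path. The crossing bound gives

$$\mu(E\cap\mathcal B)\lesssim\mu(E\cap\Omega)+\Lambda\,\mu(Z\cap\mathcal B^+).$$

The same holds for $E'$, and (21) completes the proof. Q.E.D.

It remains to pass from balls to all of $D$. Put $\Delta(m)=|m-m^0|$. By (17),

$$|\nabla\ell(m)|\le B(1+\Delta),\qquad\ell(m^0)-\ell(m)\ge\Delta^2/B-B\Delta. \tag{23}$$

Lemma 8 applies to $\mathcal B_0=\mathcal B(m^0,B^3)$. Interchanging $E$ and $E'$ if necessary, we may suppose that

$$\mu(E\cap\mathcal B_0)\lesssim\Lambda\,\mu(Z). \tag{24}$$

The rest of $D$ is covered by at most $L$ nonempty shells $\{B^3/\rho\le\Delta<2B^3/\rho\}$, where $\rho=1,\frac12,\frac14,\dots$ and $\rho\ge n^{-1/2}$. Take a maximal $\rho$-separated set in each shell. For each of its points $m^*$, put

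$$\mathcal B^-=\mathcal B(m^*,\rho),\qquad\mathcal B=\mathcal B(m^*,3\rho),\qquad\mathcal B^+=\mathcal B(m^*,9\rho).$$

The sets $\mathcal B^-$ cover the shells. By comparison of volumes, no point lies in more than $L\,19^k$ of the sets $\mathcal B^+$. By (23), $|\nabla\ell|\le3B^4/\rho$ on $\mathcal B^+$, so Lemma 8 applies with $r=3\rho$.

We claim that

$$\mu(\mathcal B^-)\le e^{-B}\mu(\mathcal B\cap D'). \tag{25}$$

Let $m'$ maximize $\ell$ on $\mathcal B^-$. Move a distance $\rho$ from $m'$ towards $m^0$, reaching $m''$. Since $\Delta(m')\ge B^3/(2\rho)$, concavity and (23) give

$$\ell(m'')-\ell(m')\ge\rho\Delta(m')/(2B)\ge B^2/4.$$

Let $D_0$ be the set on which all $p_j\in[\frac14,\frac34]$, and put $W=(1-n^{-2})m''+n^{-2}D_0$. Its points are within $O(n^{-3/2})$ of $m''$. So $W\subset\mathcal B$, and $\ell\ge\ell(m'')-1$ on $W$. Concavity of $d$ gives $W\subset D'$. The density of $\nu$ is at least one, so

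$$\nu(W)\ge n^{-2k}\operatorname{vol}(D_0)\ge n^{-2k}2^{-k}(3/16)^{k^2}\ge e^{-L^3}.$$

Since $\nu(\mathcal B^-)\le1$ and $B^2/4-1-L^3\ge B$, (25) follows.

By Lemma 8, one of $\mu(E\cap\mathcal B)$ and $\mu(E'\cap\mathcal B)$ is $\lesssim\Lambda\mu(Z\cap\mathcal B^+)$. In the second case, use (25) and $D'\subset E\cup E'\cup Z$. In either case we obtain

$$\mu(E\cap\mathcal B^-)\le e^{-B}\mu(E\cap\mathcal B)+n^{O(1)}\Lambda\,\mu(Z\cap\mathcal B^+).$$

Summing over all the balls and adding (24) gives

$$\mu(E)\le L\,19^ke^{-B}\mu(E)+n^{O(1)}\Lambda\,\mu(Z).$$

The first coefficient tends to zero. Thus $\mu$ has an isoperimetric bound $M\lesssim1$, and Theorem 1 gives (a).

The transition operator is an average of orthogonal projections, so its eigenvalues are nonnegative. Its total variation error after $s$ steps is therefore at most $(\min\pi)^{-1/2}\exp(-s\cdot\text{gap})$. By (1) and (7), $\log(1/\min\pi)=O(n\log n)$. This gives (b), after enlarging $C$. Q.E.D.

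REMARK. For a Borel set $S$, the Bayes estimate of $G(S)$ is the $\pi$-average of

$$\frac{\alpha(S)+\sum_{I\in z}|I|\Pr(s_I\in S\mid z,X)}{c+n}.$$

Under the hypotheses of Theorem 2, it can therefore be computed to accuracy $\epsilon$, with high probability, in a number of steps polynomial in $n$ and $1/\epsilon$. For a uniform or truncated normal base measure, the integrals in (1) require only the normal distribution function.

**5. Extension to arbitrary data.** Theorem 1 does not require the model to be correct. Without Lemma 6 we obtain a weaker bound.

THEOREM 3. *Suppose that (7) holds with polynomials $\tilde q_i$ of degree at most $J$, where $1\le J\le k$. Then the spectral gap of the Gibbs sampler is at least $n^{-CJ}$, where $C$ depends only on $A$ and $\kappa$.*

PROOF. Now $\ell$ depends only on $m_1,\dots,m_J$. Starting from $D'$, move each $p_j$ with $j>J$ linearly, halfway towards $\frac12$. This preserves $\ell$, does not decrease $d$, and has Jacobian at least $2^{-k}$. The paths end in

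$$\Omega=\{d_{J+1}\ge n^{-3}\}\times[\tfrac14,\tfrac34]^{k-J}.$$

This set lies in $D''$ and is convex in the coordinates $(m_1,\dots,m_J,p_{J+1},\dots,p_k)$. On it, the density of $\nu$ lies between $1$ and $n^{3J}$. The crossing bound and the inequality of [9], used as in Lemma 8, give $M=n^{O(J)}$. Apply Theorem 1. Q.E.D.

EXAMPLES. (a) For the normal kernel and any data with $|X_i|\le4\sqrt{\log n}$, the gap is at least $\exp(-C(\log n)^2/\log\log n)$.

(b) The same bound holds for the Poisson kernel, with mean in a compact subinterval of $(0,\infty)$, and any data with $X_i=O(\log n/\log\log n)$. To obtain (7), truncate the exponential series and take $A$ large.

(c) For binomial observations with a bounded number of trials, and success probability in a compact subinterval of $(0,1)$, $J$ is bounded. The sampler then mixes in polynomial time for every data set.

**6. Generalizations.** The same bounds hold for the exact blocked sampler, which alternately draws $G$ given $z$ and $z$ given $G$. Its stationary probability of a step from $\mathcal A$ to $\mathcal A^c$ is $\Phi$, so (9) applies to it directly.

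The exponent in Theorem 2 is large, and I have not tried to reduce it. The theorem does not cover a base measure with unbounded support, such as the untruncated normal, nor an unknown variance or multivariate means. The proof uses one-dimensional quadrature and the fact that $O(\log n/\log\log n)$ moments determine the likelihood up to a bounded factor. I do not know whether the bounds in Examples (a) and (b) can be made polynomial for all such data.

## REFERENCES

[1] ASCOLANI, F. and ZANELLA, G. (2025). A fast non-reversible sampler for Bayesian finite mixture models. Preprint.

[2] DETTE, H. and STUDDEN, W. J. (1997). *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis.* Wiley, New York.

[3] ESCOBAR, M. D. (1994). Estimating normal means with a Dirichlet process prior. *J. Amer. Statist. Assoc.* **89** 268–277.

[4] FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

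[5] GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

[6] JAIN, S. and NEAL, R. M. (2004). A split-merge Markov chain Monte Carlo procedure for the Dirichlet process mixture model. *J. Comput. Graph. Statist.* **13** 158–182.

[7] KARLIN, S. and SHAPLEY, L. S. (1953). Geometry of moment spaces. *Mem. Amer. Math. Soc.* **12**.

[8] LO, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12** 351–357.

[9] LOVÁSZ, L. and SIMONOVITS, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4** 359–412.

[10] MACEACHERN, S. N. (1994). Estimating normal means with a conjugate style Dirichlet process prior. *Comm. Statist. Simulation Comput.* **23** 727–741.

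[11] MOU, W., HO, N., WAINWRIGHT, M. J., BARTLETT, P. L. and JORDAN, M. I. (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

[12] NAKANO, F., TRINH, H. D. and TRINH, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

[13] NEAL, R. M. (2000). Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.* **9** 249–265.

[14] PETRONE, S., ROBERTS, G. O. and ROSENTHAL, J. S. (1999). A note on convergence rates of Gibbs sampling for nonparametric mixtures. *Far East J. Theor. Stat.* **3** 213–225.

[15] ROLPH, J. E. (1968). Bayesian estimation of mixing distributions. *Ann. Math. Statist.* **39** 1289–1302.

[16] SINCLAIR, A. and JERRUM, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* **82** 93–133.

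[17] TOSH, C. and DASGUPTA, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. *Proc. 31st International Conference on Machine Learning.*

[18] TSILEVICH, N., VERSHIK, A. and YOR, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* **185** 274–296.

[19] WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
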